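# Sharp Tightness Factors in the Complex Matrix Cube Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Complex Matrix Cube Theorem of Ben-Tal, Nemirovski and Roos says that a semidefinite approximation of an uncertain Linear Matrix Inequality is tight within the factor $4\pi\sqrt d$, where $d\ge1$ bounds the sizes of the scalar perturbation blocks. We show that the smallest valid factor is $4^d/\binom{2d}{d}\sim\sqrt{\pi d}$.

When all perturbations are complex, as in complex $\mu$-theory, we obtain the factor $\sqrt\pi\,\Gamma(\frac d2+1)/\Gamma(\frac{d+1}2)\sim\sqrt{\pi d/2}$. It is optimal for even $d$, and optimal up to the multiplier $(1-d^{-2})^{-1/2}$ for odd $d\ge3$. For $d=1$ and for odd $d>300$ we also identify the optimal factor. The main tool is a comparison inequality for non-Hermitian Gaussian quadratic forms.

For $k$ scalar blocks of arbitrary sizes and no full blocks, we prove the factor $(\sqrt{8k+1}-1)/2$. This improves the known upper bounds on the universal commuting dilation constant for pairs, for triples and for large $k$.

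## 1 Introduction

Many robustness questions in Optimization and Control ask whether a Linear Matrix Inequality (LMI) survives all perturbations of a given structure:

$$A+\gamma\sum_{p=1}^k\left[L_p^H\Delta_pR_p+R_p^H\Delta_p^HL_p\right]\succeq0\quad\text{whenever }\|\Delta_p\|\le1,\ p=1,\dots,k. \tag{1}$$

Each block $\Delta_p$ is required to be a real scalar matrix, required to be a complex scalar matrix, or left unrestricted. For example, take the uncertain system $z_{t+1}=\gamma\Delta(t)Mz_t$, where $\Delta(t)$ is block-diagonal with such blocks. After a Schur complement, the requirement that a given quadratic Lyapunov function never increases along trajectories has the form (1).

Checking (1) is NP-hard. Ben-Tal, Nemirovski and Roos [2], extending [1], replaced it by an explicit system of LMIs. They proved that this underestimates the largest admissible $\gamma$ by a factor of at most $4\pi\sqrt d$, where $d\ge1$ bounds the sizes of the scalar blocks.

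Sharp constants have since been found for *real* scalar perturbations. Helton, Klep, McCullough and Schweighofer [8] treated real symmetric data, and Bluhm and Nechita [3] treated Hermitian data. In both settings the quadratic form associated with a block can be diagonalized. A *complex* scalar block of size $d$ leads instead to a form $\zeta^HB\zeta$, where $B$ is an arbitrary, possibly non-normal, matrix of rank at most $d$. In [2] this form is handled by polarization, which doubles the rank and costs a further factor 4.

We show that both losses can be removed, and that the resulting bound is exact for even $d$. The idea is to factorize a matrix Laurent polynomial whose determinant governs the characteristic function of $\zeta^HB\zeta$. This lets us compare the form with a real random variable that depends only on the singular values of $B$.

Section 2 contains the main theorem and its proof. Section 3 bounds the gap by the number of blocks and compares our results with earlier ones. Section 4 gives two applications.

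**Notation.**

- $\mathbf H^m$ is the space of Hermitian $m\times m$ matrices, and $\mathrm{He}(B)=\frac12(B+B^H)$.
- $\sigma_1(B)\ge\sigma_2(B)\ge\dots$ are the singular values of $B$. The spectral, Frobenius and trace norms are $\|B\|$, $\|B\|_2$ and $\|B\|_1=\sum_j\sigma_j(B)$.
- $\zeta$ is a standard complex Gaussian vector of the appropriate dimension, so $\mathbf E\zeta\zeta^H=I$.
- In Section 2, $z=e^{i\varphi}$, and $\langle\cdot\rangle$ is the average over $\varphi\in[0,2\pi]$.

## 2 Sharp Matrix Cube Theorem, Complex case

We use the setting of [2].

**CMC:** *The data are a positive semidefinite $A\in\mathbf H^m$, matrices $L_p,R_p\in\mathbf C^{d_p\times m}$ with $L_p\neq0$, and a partition $\{1,\dots,k\}=I^{\rm r}_{\rm s}\cup I^{\rm c}_{\rm s}\cup I^{\rm c}_{\rm f}$. A block $\Delta_p\in\mathbf C^{d_p\times d_p}$ is admissible if $\|\Delta_p\|\le1$ and, in addition, $\Delta_p\in\mathbf RI$ for $p\in I^{\rm r}_{\rm s}$ and $\Delta_p\in\mathbf CI$ for $p\in I^{\rm c}_{\rm s}$. Put $\mathcal A_p(\Delta_p)=L_p^H\Delta_pR_p+R_p^H\Delta_p^HL_p$. Given $\gamma\ge0$, decide whether*

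$$A+\gamma\sum_p\mathcal A_p(\Delta_p)\succeq0\quad\text{for all admissible }\Delta_1,\dots,\Delta_k. \tag{$\mathcal I[\gamma]$}$$

A sufficient condition is

$$\exists Y_p\in\mathbf H^m:\quad Y_p\succeq\mathcal A_p(\Delta_p)\text{ for all $p$ and all admissible }\Delta_p,\qquad A\succeq\gamma\sum_pY_p. \tag{$\mathcal{II}[\gamma]$}$$

By [2, Theorem 2.1(ii)], it is equivalent to the solvability of an explicit system of LMIs of polynomial size.

Call $\vartheta$ a *tightness factor* for a class of instances if, for every instance in the class and every $\gamma$, failure of $(\mathcal{II}[\gamma])$ implies failure of $(\mathcal I[\vartheta\gamma])$. Let $\gamma^\star$ and $\widehat\gamma$ be the suprema of the levels at which $(\mathcal I[\gamma])$ and $(\mathcal{II}[\gamma])$ hold, respectively. A tightness factor gives $\widehat\gamma\le\gamma^\star\le\vartheta\widehat\gamma$.

For integers $r,c\ge0$, let $\mathcal C(r,c)$ be the class of instances with $d_p\le r$ on $I^{\rm r}_{\rm s}$ and $d_p\le c$ on $I^{\rm c}_{\rm s}$. The numbers $m,k$ and the sizes of the full blocks are unrestricted. Define

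$$\kappa(d)=\sup\left\{\frac{\|B\|_1}{\mathbf E|\zeta^HB\zeta|}:\ B\text{ a square complex matrix},\ 1\le\operatorname{Rank}B\le d\right\},\qquad\kappa(0)=1.$$

The same supremum over Hermitian $B$ is the constant $\vartheta_{\mathbf H}(d)$ of [2]:

$$\vartheta_{\mathbf H}^{-1}(d)=\min\Big\{\mathbf E\Big|\sum_{j=1}^d\alpha_j|\zeta_j|^2\Big|:\ \alpha\in\mathbf R^d,\ \sum_j|\alpha_j|=1\Big\}. \tag{2}$$

Finally, put

$$W(d)=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}=\frac{2^d\,\Gamma(\frac d2+1)^2}{d!}=\frac1{\langle|\cos\varphi|^d\rangle}.$$

The function $W$ increases and satisfies $W(d)W(d+1)=\pi(d+1)/2$. Hence

$$\sqrt{\pi d/2}\le W(d)\le\sqrt{\pi(d+1)/2}. \tag{3}$$

**Theorem 2.1** [Sharp Complex Matrix Cube Theorem]

(i) *The smallest tightness factor for $\mathcal C(r,c)$ is*
$$\Theta(r,c)=\max\{4/\pi,\ W(2r),\ \kappa(c)\}.$$

(ii) *For every $d$ one has $\kappa(d)\le W(d)$. Moreover, $\kappa(1)=4/\pi$, and*

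$$\kappa(d)=\vartheta_{\mathbf H}(d)=W(d)=2^d\Big/\binom d{d/2}\qquad\text{for even }d\ge2, \tag{4}$$

$$\sqrt{1-d^{-2}}\;W(d)\le\vartheta_{\mathbf H}(d)\le\kappa(d)\le W(d)\qquad\text{for odd }d\ge3. \tag{5}$$

(iii) *The equality $\kappa(d)=\vartheta_{\mathbf H}(d)$ also holds for every odd $d>300$.*

**Corollary 2.1** *Let $d\ge1$, and consider the instances whose scalar blocks have size at most $d$. Their smallest tightness factor is*
$$\Theta(d,d)=4^d\Big/\binom{2d}d\le\sqrt{\pi(d+\tfrac12)}.$$
*For those without real scalar blocks, $W(d)\le\sqrt{\pi(d+1)/2}$ is a tightness factor, and it is the smallest one when $d$ is even.*

Thus $4^d/\binom{2d}d$ is the optimal choice of the function $\vartheta_{\mathbf C}(d)$ in [2, Theorem 2.1].

**Remark 2.1** Averaging the positive entries of $\alpha$, and separately the remaining entries, does not increase the objective in (2). So $\vartheta_{\mathbf H}(d)$ is found by at most $d$ univariate convex minimizations. Theorem 2.1 therefore evaluates $\Theta(r,c)$ unless $c$ is odd, $3\le c\le299$ and $c>2r$. In these remaining cases we have only two-sided bounds, and we do not know whether $\kappa(c)=\vartheta_{\mathbf H}(c)$.

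### 2.1 Proof of Theorem 2.1

The two kinds of scalar blocks can be treated together. Let $I_{\rm s}=I^{\rm r}_{\rm s}\cup I^{\rm c}_{\rm s}$, and set
$$B_p=\mathrm{He}(L_p^HR_p)\quad(p\in I^{\rm r}_{\rm s}),\qquad B_p=L_p^HR_p\quad(p\in I^{\rm c}_{\rm s}).$$
The ranks are at most $2d_p$ and $d_p$, respectively. In both cases $\mathcal A_p(\Delta_p)$ ranges over $\{2\,\mathrm{He}(\delta B_p):\delta\in\mathbf C,\ |\delta|\le1\}$.

We use three facts from [2].

**(F1)** [2, Lemma 2.4] If $(\mathcal{II}[\gamma])$ fails, there is $Z\succeq0$ such that
$$2\gamma\Big[\sum_{p\in I_{\rm s}}\|Z^{1/2}B_pZ^{1/2}\|_1+\sum_{p\in I^{\rm c}_{\rm f}}\|L_pZ^{1/2}\|_2\|R_pZ^{1/2}\|_2\Big]>\operatorname{Tr}(ZA).$$
A complex $1\times1$ block may be put in either sum, since the two terms coincide.

**(F2)** [2, Proposition 2.3(i)] For $L,R\in\mathbf C^{d\times n}$, one has $\mathbf E\{\|L\zeta\|_2\|R\zeta\|_2\}\ge\frac\pi4\|L\|_2\|R\|_2$.

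**(F3)** [2, Lemma 2.3] If $Y\succeq\mathrm{He}(\delta C)$ for all $|\delta|=1$, then $\|C\|_1\le\operatorname{Tr}Y$.

We first establish the comparison inequality, and then prove (ii), (i) and (iii), in this order.

#### 2.1.1 First step: a determinant inequality

**Lemma 2.1** *Let $B\in\mathbf C^{n\times n}$ have singular values $\sigma_j$, and let $H_\varphi=\mathrm{He}(zB)$. Then*

$$\big\langle|\det(I-iH_\varphi)|^{-1}\big\rangle\le\Big\langle\prod_{j=1}^n(1+\sigma_j^2\cos^2\varphi)^{-1/2}\Big\rangle. \tag{6}$$

**Proof.** $1^0$. *Factorization.* We need a positive definite solution of
$$X=I+\tfrac14B^HX^{-1}B,$$
an equation studied by Ferrante and Levy [5]. One exists by Brouwer's theorem, because the right-hand side maps the set $\{I\preceq X\preceq I+\frac14B^HB\}$ continuously into itself.

Let $x_1\ge\dots\ge x_n\ge1$ be the eigenvalues of $X$, and put $C=\frac12X^{-1/2}BX^{-1/2}$. Then $C^HC=I-X^{-1}$, so
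$$a_j:=\sigma_j(C)=(1-1/x_j)^{1/2}<1.$$
Multiplying out gives
$$I-iH_\varphi=X^{1/2}(I+izC)^H(I-izC)X^{1/2}.$$
Therefore

$$|\det(I-iH_\varphi)|=\det X\cdot|\det(I+z^2C^2)|. \tag{7}$$

$2^0$. *Replacing $C$ by its singular values.* The functions
$$f(w)=\exp\Big(\sum_{\ell\ge1}\frac{w^\ell}{2\ell}\operatorname{Tr}C^{2\ell}\Big),\qquad f_0(w)=\exp\Big(\sum_{\ell\ge1}\frac{w^\ell}{2\ell}\sum_ja_j^{2\ell}\Big)$$
are analytic near the closed unit disc. They satisfy $f(w)^{-2}=\det(I-wC^2)$ and $f_0(w)^{-2}=\prod_j(1-wa_j^2)$.

By Weyl's inequality [9, §3.3], $|\operatorname{Tr}C^{2\ell}|\le\sum_ja_j^{2\ell}$. Expanding the exponentials, we see that each Taylor coefficient of $f$ is bounded in modulus by the corresponding coefficient of $f_0$. Parseval's identity, with $w=-z^2$, yields

$$\big\langle|\det(I+z^2C^2)|^{-1}\big\rangle\le\Big\langle\prod_j|1+z^2a_j^2|^{-1}\Big\rangle. \tag{8}$$

$3^0$. *Returning to $B$.* Put $s_j=2x_ja_j$, so that $s_j^2=4x_j(x_j-1)$. Then
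$$x_j^2\,|1+z^2a_j^2|^2=|\bar zx_j+z(x_j-1)|^2=1+s_j^2\cos^2\varphi.$$
Thus (7) and (8) give (6) with $s_j$ in place of $\sigma_j$.

Since $B=2X^{1/2}CX^{1/2}$, Horn's product inequality gives $\prod_{j\le\ell}\sigma_j\le\prod_{j\le\ell}s_j$ for all $\ell$. These inequalities imply $\sum_j\psi(\sigma_j)\le\sum_j\psi(s_j)$ for every continuous nondecreasing $\psi$ on $[0,\infty)$ such that $\psi(e^y)$ is convex in $y$; see [9, §3.3] for both facts. Taking $\psi(s)=\ln(1+s^2\cos^2\varphi)$ completes the proof. ∎

#### 2.1.2 Second step: probabilistic interpretation of (6)

Let $B$ have rank at most $d$, with singular values $\sigma_1,\dots,\sigma_d$ (zeros allowed). Let $g_0,g_1,\dots,g_d$ be independent real standard Gaussian variables, and let $g=(g_1,\dots,g_d)$. Set
$$q=\zeta^HB\zeta,\qquad\rho=\Big(\sum_{j=1}^d\sigma_j^2g_j^2\Big)^{1/2},\qquad q_0=\rho\,g_0.$$

**Proposition 2.1** *One has $\mathbf E|q|\ge\mathbf E|q_0|\ge\|B\|_1/W(d)$.*

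**Proof.** We express absolute moments through characteristic functions, a device familiar from Haagerup's work [7]. For $w\in\mathbf C$, the Bessel function $J_0$ satisfies

$$J_0(|w|)=\langle e^{i\Re(zw)}\rangle,\qquad|w|=\frac\pi2\langle|\Re(zw)|\rangle=\int_0^\infty\frac{1-J_0(t|w|)}{t^2}\,dt. \tag{9}$$

Put $\Phi(t)=\mathbf EJ_0(t|q|)$ and $\Phi_0(t)=\mathbf EJ_0(t|q_0|)$. We have $\Re(zq)=\zeta^HH_\varphi\zeta$, and
$$\mathbf Ee^{it\zeta^HH_\varphi\zeta}=\det(I-itH_\varphi)^{-1},\qquad\mathbf Ee^{itq_0\cos\varphi}=\prod_j(1+t^2\sigma_j^2\cos^2\varphi)^{-1/2}.$$
Lemma 2.1, applied to $tB$, gives

$$\Phi(t)\le\big\langle|\det(I-itH_\varphi)|^{-1}\big\rangle\le\Phi_0(t). \tag{10}$$

The integrand in (9) is nonnegative, so Tonelli's theorem yields

$$\mathbf E|q|-\mathbf E|q_0|=\int_0^\infty\frac{\Phi_0(t)-\Phi(t)}{t^2}\,dt\ge0. \tag{11}$$

The vector with entries $u_j=g_j^2/\|g\|_2^2$ is independent of $\|g\|_2$, and $\mathbf E|g_0|\cdot\mathbf E\|g\|_2=d/W(d)$. Since $\sum_ju_j=1$ and $\mathbf Eu_j=1/d$,

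$$\mathbf E|q_0|=\frac d{W(d)}\,\mathbf E\Big(\sum_j\sigma_j^2u_j\Big)^{1/2}\ge\frac d{W(d)}\,\mathbf E\sum_j\sigma_ju_j=\frac{\|B\|_1}{W(d)}. \tag{12}$$

This proves the proposition. ∎

#### 2.1.3 Proof of Theorem 2.1.(ii)

Proposition 2.1 gives $\kappa(d)\le W(d)$. Fact (F2) for row vectors gives $\kappa(1)\le4/\pi$, and $B=e_1e_2^H$ attains this value.

For $d\ge2$, put $a=\lceil d/2\rceil$, $b=\lfloor d/2\rfloor$ and $B=\operatorname{Diag}\{\frac1{2a}I_a,-\frac1{2b}I_b\}$. Then $\|B\|_1=1$ and
$$q=\|\zeta\|_2^2\,\frac{dT-a}{2ab},$$
where $T$ has the Beta$(a,b)$ distribution and is independent of $\|\zeta\|_2$. The derivative of $x^a(1-x)^b$ is $(a-dx)x^{a-1}(1-x)^{b-1}$. Integrating on the two sides of $x=a/d$, we get

$$\mathbf E|q|=\frac{d!}{a!\,b!}\,\frac{a^ab^b}{d^d}. \tag{13}$$

With $F(x)=\ln\Gamma(x+1)-x\ln x$, this reads
$$W(d)\,\mathbf E|q|=\exp\{2F(d/2)-F(a)-F(b)\}.$$
For even $d$ the right-hand side is 1, which proves (4).

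The trapezoidal rule overestimates $\int_x^\infty y^{-2}dy$, so
$$F''(x)=\sum_{j\ge1}(x+j)^{-2}-\frac1x\ge-\frac1{2x^2}.$$
Hence $F(x)-\frac12\ln x$ is convex. For odd $d$ it follows that $W(d)\,\mathbf E|q|\le d/(2\sqrt{ab})=(1-d^{-2})^{-1/2}$, which proves (5). ∎

#### 2.1.4 Proof of Theorem 2.1.(i)

Write $\Theta=\max\{4/\pi,W(2r),\kappa(c)\}$.

*Validity.* We apply the rounding scheme of [2] with the new constants. Suppose that $(\mathcal{II}[\gamma])$ fails. Take $Z$ from (F1) and put $\xi=Z^{1/2}\zeta$. By (F2), the definition of $\kappa$, and $\kappa(2r)\le W(2r)$,
$$2\gamma\Theta\;\mathbf E\Big[\sum_{p\in I_{\rm s}}|\xi^HB_p\xi|+\sum_{p\in I^{\rm c}_{\rm f}}\|L_p\xi\|_2\|R_p\xi\|_2\Big]>\operatorname{Tr}(ZA)=\mathbf E\,\xi^HA\xi.$$
Some realization of $\xi$ satisfies this inequality without the expectations. Twice the bracket equals the maximum of $-\sum_p\xi^H\mathcal A_p(\Delta_p)\xi$ over admissible blocks. Hence $(\mathcal I[\Theta\gamma])$ fails.

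*Minimality.* We discretize a unitary orbit, as in [3, 8]. Fix $L,R\in\mathbf C^{d\times n}$ and one of the two scalar block types. Let $B\neq0$ be $\mathrm{He}(L^HR)$ for the real type and $L^HR$ for the complex type. With independent Haar unitaries $U_1,U_2,\dots$, consider the instance
$$A=I_n,\qquad L_p=LU_p,\qquad R_p=\tfrac1{2k}RU_p,\qquad p=1,\dots,k.$$
Here $B_p=U_p^HBU_p/(2k)$. Almost surely, as $k\to\infty$,
$$\frac1{\gamma^\star}=\max_{\|\xi\|_2=1}\frac1k\sum_{p=1}^k|\xi^HU_p^HBU_p\xi|\ \longrightarrow\ \frac1n\mathbf E|\zeta^HB\zeta|.$$
Indeed, the law of large numbers applies on a countable dense subset of the sphere, and the averages have a common Lipschitz constant.

If $(\mathcal{II}[\gamma])$ holds, then (F3) gives $\operatorname{Tr}Y_p\ge\|B\|_1/k$. Thus $\widehat\gamma\le n/\|B\|_1$. Every tightness factor for a class containing these instances is therefore at least $\|B\|_1/\mathbf E|\zeta^HB\zeta|$. Three choices finish the proof.

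- For $c\ge1$, every $B$ of rank at most $c$ can be written as $L^HR$ with $d=c$. This gives $\kappa(c)$.
- For $r\ge1$, the real type with $L=[I_r,I_r]$ and $R=[I_r,-I_r]$ has $B=\operatorname{Diag}\{I_r,-I_r\}$. By (13), this gives $W(2r)$.
- Complex blocks of size 1 are also full blocks, and $B=e_1e_2^H$ gives $4/\pi$. (This is the classical constant of the complex little Grothendieck inequality.) ∎

#### 2.1.5 Proof of Theorem 2.1.(iii)

When the order of the matrix, and not just its rank, is $d$, Hermitian matrices are always extremal.

**Lemma 2.2** *If $M\in\mathbf C^{d\times d}$, then $\mathbf E|\zeta^HM\zeta|\ge\|M\|_1/\vartheta_{\mathbf H}(d)$.*

**Proof.** As in the proof of [2, Lemma 2.3], choose a unitary $U$ with $\operatorname{Tr}(UM)=\|M\|_1$, and pass to an orthonormal eigenbasis of $U$. In this basis $\sum_j|M_{jj}|\ge\|M\|_1$. Average over the phases of the $\zeta_j$ using Jensen's inequality, and then apply (9) and (2):
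$$\mathbf E|\zeta^HM\zeta|\ge\mathbf E\Big|\sum_jM_{jj}|\zeta_j|^2\Big|=\frac\pi2\Big\langle\mathbf E\Big|\sum_j\Re(zM_{jj})|\zeta_j|^2\Big|\Big\rangle\ge\frac{\sum_j|M_{jj}|}{\vartheta_{\mathbf H}(d)}.$$
This proves the lemma. ∎

Let $d>300$ be odd. After padding with zeros and a unitary change of basis, a matrix of rank at most $d$ has the form
$$B=\begin{bmatrix}M&0\\N&0\end{bmatrix},\qquad M\in\mathbf C^{d\times d}.$$
Put $Q=N^HN$. Then $\|B\|_1=\operatorname{Tr}(M^HM+Q)^{1/2}$, and $q=\zeta^HB\zeta$ is distributed as
$$\xi^HM\xi+(\xi^HQ\xi)^{1/2}\omega.$$
Here $\xi$ consists of the first $d$ entries of $\zeta$, and $\omega$ is an independent standard complex Gaussian scalar. The equality in distribution holds jointly with $\xi$.

We may therefore take $N$ to be $d\times d$, and by compactness $\kappa=\kappa(d)$ is attained. Fix a maximizer $B$ with $\|B\|_1=d$. By Lemma 2.2, it suffices to prove $Q=0$.

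Assume $Q\ne0$. We keep the notation of Section 2.1.2 and put
$$P=\frac{\operatorname{Diag}\{Q,0\}}{\operatorname{Tr}Q},\qquad\Lambda=\mathbf E\,\frac{\zeta^HP\zeta}{|q|},\qquad\tau=\sqrt{\frac2{\pi d}},\qquad\epsilon=\frac1{2(d^2-1)}.$$
We shall derive incompatible upper and lower bounds on $\Lambda$. By (5), (3) and Proposition 2.1,

$$\frac d{W(d)}\le\mathbf E|q_0|\le\mathbf E|q|=\frac d\kappa\le(1+\epsilon)\frac d{W(d)}\le(1+\epsilon)\,d\,\tau. \tag{14}$$

$1^0$. *The singular values are close to 1.* Let $m_1=\sum_j\sigma_ju_j$ and $m_2=(\sum_j\sigma_j^2u_j)^{1/2}$. By (12) and (14), $\mathbf E(m_2-m_1)\le\epsilon$. Also
$$\sum_{j<\ell}(\sigma_j-\sigma_\ell)^2u_ju_\ell=m_2^2-m_1^2\le2\sigma_1(m_2-m_1).$$
We have $\mathbf Eu_ju_\ell=1/(d(d+2))$ for $j\ne\ell$, and $\sum_{j<\ell}(\sigma_j-\sigma_\ell)^2=d\sum_j(\sigma_j-1)^2$. Hence
$$\sum_{j=1}^d(\sigma_j-1)^2\le2\sigma_1\epsilon(d+2)\le\frac{\sigma_1}{d-2}.$$
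So $\beta=\max_j|\sigma_j-1|$ satisfies $\beta^2/(1+\beta)\le1/298<0.06^2/1.06$. This gives

$$0.94\le\sigma_j\le h:=1.06,\qquad j=1,\dots,d. \tag{15}$$

$2^0$. *Optimality bounds $\Lambda$ from above.* Replace $N$ by $\sqrt s\,N$, and call the resulting matrix and form $B_s$ and $q_s$. The function $\kappa\mathbf E|q_s|-\|B_s\|_1$ is nonnegative and vanishes at $s=1$.

In the plane, the distributional Laplacian of $|y|$ is $1/|y|$. The heat equation therefore gives, for $y\in\mathbf C$ and $v>0$,
$$\frac{\partial}{\partial s}\mathbf E_\omega|y+\sqrt{sv}\,\omega|=\frac v4\,\mathbf E_\omega|y+\sqrt{sv}\,\omega|^{-1}.$$
By the triangle inequality, this derivative is at most $\frac12\sqrt{v/s}$. We may thus substitute $y=\xi^HM\xi$ and $v=\xi^HQ\xi$, which is positive almost surely, and differentiate under $\mathbf E_\xi$. Stationarity at $s=1$ becomes
$$\frac\kappa4\,\Lambda\operatorname{Tr}Q=\frac12\operatorname{Tr}\big(Q(M^HM+Q)^{-1/2}\big)\le\frac{\operatorname{Tr}Q}{2\sigma_d}.$$
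By (14) and (15),

$$\Lambda\le\frac{2(1+\epsilon)}{0.94}\,\tau<2.13\,\tau. \tag{16}$$

$3^0$. *The comparison inequality bounds $\Lambda$ from below.* Diagonalizing $H_\varphi$, we find
$$\mathbf E\big\{\zeta^HP\zeta\;e^{it\zeta^HH_\varphi\zeta}\big\}=\frac{\operatorname{Tr}\big(P(I-itH_\varphi)^{-1}\big)}{\det(I-itH_\varphi)}.$$
Since $P\succeq0$ and $\operatorname{Tr}P=1$, the numerator differs from 1 by at most $t\|H_\varphi\|\le ht$. Averaging in $\varphi$ and using (10), we get
$$\mathbf E\{\zeta^HP\zeta\,J_0(t|q|)\}\ge\Phi(t)-ht\,\Phi_0(t)=(1-ht)\Phi_0(t)-\big(\Phi_0(t)-\Phi(t)\big).$$

We integrate this against $e^{-ht}$. The Laplace transform of $J_0$ and its derivative in $h$ give
$$\int_0^\infty e^{-ht}J_0(tx)\,dt=\frac1{\sqrt{h^2+x^2}},\qquad\int_0^\infty e^{-ht}(1-ht)J_0(tx)\,dt=K(x):=\frac{x^2}{(h^2+x^2)^{3/2}}.$$
Now use $1/|q|\ge(h^2+|q|^2)^{-1/2}$, $\Phi_0\ge\Phi$ and $e^{-ht}\le t^{-2}$. By (11) and (14),

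$$\Lambda\ge\mathbf EK(q_0)-\big(\mathbf E|q|-\mathbf E|q_0|\big)\ge\mathbf EK(q_0)-\epsilon d\,\tau\ge\mathbf EK(q_0)-0.002\,\tau. \tag{17}$$

$4^0$. *Estimating $\mathbf EK(q_0)$.* Since $\mathbf E|q_0|=\sqrt{2/\pi}\,\mathbf E\rho$, (14) gives $\mathbf E\rho\le(1+\epsilon)\sqrt d$. Hence $\mathbf E\rho^{-1}\ge0.999/\sqrt d$.

From (15), Hölder's inequality and $\mathbf E\|g\|_2^{-4}=1/((d-2)(d-4))$, we obtain
$$\mathbf E\rho^{-3}\le0.94^{-3}(d-4)^{-3/2}\le0.0041/\sqrt d.$$
The last step holds at $d=300$, and $\sqrt d\,(d-4)^{-3/2}$ decreases in $d$.

The density of $|q_0|$ at $x>0$ is therefore
$$\sqrt{2/\pi}\;\mathbf E\big\{\rho^{-1}e^{-x^2/(2\rho^2)}\big\}\ge\sqrt{2/\pi}\,\Big(\mathbf E\rho^{-1}-\frac{x^2}2\mathbf E\rho^{-3}\Big)\ge\tau\,(0.999-0.00205\,x^2).$$
For $x,T>0$ we have $0\le x^2K(x)\le x$ and
$$\int_0^TK(x)\,dx=\operatorname{arsinh}\frac Th-\frac T{\sqrt{h^2+T^2}}\ge\ln\frac{2T}h-1.$$
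Keeping only the contribution of $|q_0|\le22$ gives
$$\mathbf EK(q_0)\ge\tau\Big[0.999\Big(\ln\frac{44}{1.06}-1\Big)-0.00205\cdot242\Big]>2.22\,\tau.$$
With (17), this contradicts (16). Thus $Q=0$, and Theorem 2.1 is proved. ∎

## 3 Matrix Cube Theorem, the case of few blocks

The extremal instances of Section 2.1.4 have many blocks. When there are few blocks and they are large, the next bound is better.

**Theorem 3.1** *Consider the instances with $k$ real or complex scalar blocks of arbitrary sizes and no full blocks. A tightness factor for this class is*
$$\chi_k=\frac{\sqrt{8k+1}-1}2.$$

The theorem rests on an extension of (F3) to $k$ matrices.

**Lemma 3.1** *Let $Y\in\mathbf H^n$ and $C_1,\dots,C_k\in\mathbf C^{n\times n}$ satisfy*

$$Y\succeq\sum_p\mathrm{He}(\delta_pC_p)\quad\text{whenever }|\delta_1|=\dots=|\delta_k|=1. \tag{18}$$

*Then $\sum_p\|C_p\|_1\le\chi_k\operatorname{Tr}Y$.*

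**Lemma 3.1 ⇒ Theorem 3.1.** Suppose that $(\mathcal I[\chi_k\gamma])$ holds. For every $Z\succeq0$, the matrices $Y=Z^{1/2}AZ^{1/2}$ and $C_p=2\chi_k\gamma Z^{1/2}B_pZ^{1/2}$ satisfy (18). The lemma then excludes the inequality in (F1), so $(\mathcal{II}[\gamma])$ holds. ∎

**Proof of Lemma 3.1.** Let $G$ be the least constant, valid for all $n$, that can replace $\chi_k$. Averaging (18) over all phases but one and using (F3), we get $G\le k$. The case $n=1$ gives $G\ge1$. We show that $G(G+1)\le2k$, which means $G\le\chi_k$. The idea is to square (18) and apply the definition of $G$ to the result.

Condition (18) implies $Y\succeq0$. By continuity and homogeneity, we may assume $Y\succ0$ and $\operatorname{Tr}Y=1$. Put
$$S=Y^{1/2},\qquad D_p=S^{-1}C_pS^{-1},\qquad V_p=\tfrac12(D_pD_p^H+D_p^HD_p),$$
$$a_p=\operatorname{Tr}(YV_p),\qquad b_p=\|SD_p^2S\|_1,\qquad a=\sum_pa_p,\qquad b=\sum_pb_p.$$
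Note that $b_p\le\|SD_p\|_2\|D_pS\|_2\le a_p$.

$1^0$. By (18) for $\delta$ and $-\delta$, the matrix $\sum_p\mathrm{He}(\delta_pD_p)$ has norm at most 1. Square it, multiply the $\delta_p$ by independent random signs, and average. This gives $\sum_p[\mathrm{He}(\delta_pD_p)]^2\preceq I$, that is,
$$2I-\sum_pV_p\succeq\sum_p\mathrm{He}(\delta_p^2D_p^2).$$
After multiplication by $S$ on both sides, this is again of the form (18). Hence $b\le G(2-a)$. Since $(G-1)(a-b)\ge0$,

$$(G+1)(a+b)\le2(Ga+b)\le4G. \tag{19}$$

$2^0$. Fix $p$ and choose a unitary $U$ with $\operatorname{Tr}(C_pU)=\|C_p\|_1$. Then
$$2\|C_p\|_1=\operatorname{Tr}\big(S\,[D_pSU+D_p^HSU^H]\big).$$
As $\|S\|_2=1$, the Cauchy–Schwarz inequality gives
$$4\|C_p\|_1^2\le\|D_pSU+D_p^HSU^H\|_2^2=2a_p+2\Re\operatorname{Tr}(SD_p^2SU^2)\le2(a_p+b_p).$$
Combining this with (19),
$$\Big(\sum_p\|C_p\|_1\Big)^2\le k\,\frac{a+b}2\le\frac{2kG}{G+1}.$$
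Taking the supremum over the data, we get $G^2\le2kG/(G+1)$, as required. ∎

**Theorem 2.1 and known results.** The estimate for real scalar blocks is not new. It follows by inserting into [2] the value $\vartheta_{\mathbf H}(2r)=W(2r)$ from [3].¹ The advance in Theorem 2.1 concerns complex scalar blocks.

For these blocks, the proof in [2] gives the factor $4\vartheta_{\mathbf H}(2c)$, which equals $4W(2c)$ by [3]. This is the best earlier bound we know that depends only on the block size. Asymptotically it is $4\sqrt2$ times the true value.

| $c$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $4\pi\sqrt c$, stated in [2] | 17.77 | 21.77 | 25.13 | 30.78 | 39.74 |
| $4W(2c)$, from [2] and [3] | 10.67 | 12.80 | 14.63 | 17.73 | 22.70 |
| $\Theta(0,c)$ | $2$ | in $[9/4,\,3\pi/4]$ | $8/3$ | $16/5$ | $256/63$ |

A related result is [8, Corollary 1.9], which dilates complex $m\times m$ contractions to commuting normal operators with the constant $\sqrt2\,W(m)$. In our setting it corresponds to a bound in terms of the order $m$ of the whole LMI. Proposition 2.1 removes the factor $\sqrt2$ and replaces the order by the rank.

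¹ The arXiv version of [3] states the value $W(2\lfloor d/2\rfloor)$ for every order $d$. We quote only the even case, which is reproved above. For $d=3$, formula (13) gives $\vartheta_{\mathbf H}(3)\ge9/4>W(2)$.

## 4 Applications

### 4.1 Lyapunov stability radius and the scaling bound on $\mu$

Fix a complex block structure whose scalar blocks have size at most $c$. For a matrix $M\ne0$, let $\widehat\mu(M)$ be the standard scaling upper bound on its structured singular value. Let $\gamma^*$ be the supremum of those $\gamma$ for which the matrices $\gamma\Delta M$, with $\Delta$ structured and $\|\Delta\|\le1$, share a discrete time Lyapunov stability certificate.

In [2, §5], $\gamma^*$ is expressed as the supremum of $\gamma^\star$ over a family of instances in $\mathcal C(0,c)$. By [2, Proposition 5.2], the supremum of $\widehat\gamma$ over the same family is $1/\widehat\mu(M)$. Theorem 2.1 therefore gives the following bound.

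**Corollary 4.1** *With the convention $1/0=\infty$,*
$$\frac1{\widehat\mu(M)}\le\gamma^*\le\frac{\max\{4/\pi,\,W(c)\}}{\widehat\mu(M)}.$$

We do not claim that this factor is optimal for this particular family.

### 4.2 Commuting dilations

The universal commuting dilation constant $\mathsf C_k$ (see [6]) is the least $\alpha$ such that any $k$ Hilbert space contractions are simultaneous compressions of commuting normal operators of norm at most $\alpha$.

Passer [10] proved $\mathsf C_k\le\sqrt{2k}$. Thompson [11] obtained the upper bound $2.025$ (rounded) for $\mathsf C_3$, and $\mathsf C_k^2\le2k-\log k+O(1)$. Dhang and Mukherjee [4] proved $\mathsf C_2\le\pi/2\approx1.5708$. The known lower bounds for $\mathsf C_2$ and $\mathsf C_3$ are about $1.5438$ and $1.858$; see [6, 11].

**Corollary 4.2** *For every $k$, one has $\mathsf C_k\le\chi_k$. In particular,*
$$\mathsf C_2\le\frac{\sqrt{17}-1}2<1.5616,\qquad\mathsf C_3\le2,\qquad\mathsf C_k^2\le2k-\sqrt{2k}+\tfrac12.$$

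**Proof.** First let $T_1,\dots,T_k$ be $n\times n$ contractions. Consider the convex cone generated by the tuples
$$(\xi\xi^H,\delta_1\xi\xi^H,\dots,\delta_k\xi\xi^H),\qquad\|\xi\|_2=1,\quad|\delta_p|=1.$$
It is closed, because the generators form a compact set on which the first component has trace 1.

Suppose that $(I,T_1/\chi_k,\dots,T_k/\chi_k)$ lies outside this cone. Separation then gives $Y,C_1,\dots,C_k$ satisfying (18) and
$$\chi_k\operatorname{Tr}Y<\sum_p\Re\operatorname{Tr}(C_pT_p)\le\sum_p\|C_p\|_1,$$
contrary to Lemma 3.1. So the tuple lies in the cone. Its representation defines a unital completely positive map on the continuous functions on the $k$-torus that sends the coordinate $\delta_p$ to $T_p/\chi_k$.

On a general Hilbert space, apply this to the compressions of the $T_p$ to finite-dimensional subspaces, and take a point-weak\* cluster point of the resulting net of maps. Stinespring's theorem then provides commuting unitaries whose compressions are the $T_p/\chi_k$.

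The last inequality in the statement follows from $\chi_k^2=2k-\chi_k$ and $\chi_k\ge\sqrt{2k}-\frac12$. ∎

## References

[1] A. Ben-Tal, A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty", *SIAM J. Optim.* **12** (2002), 811–833.

[2] A. Ben-Tal, A. Nemirovski, C. Roos, "Extended matrix cube theorems with applications to μ-theory in control", *Math. Oper. Res.* **28** (2003), 497–523. Statement numbers refer to the version dated November 20, 2004.

[3] A. Bluhm, I. Nechita, "Maximal violation of steering inequalities and the matrix cube", arXiv:2105.11302.

[4] A. Dhang, M. Mukherjee, "The universal commuting dilation constant for pairs is at most π/2", arXiv:2612.30405.

[5] A. Ferrante, B. C. Levy, "Hermitian solutions of the equation $X=Q+NX^{-1}N^*$", *Linear Algebra Appl.* **247** (1996), 359–373.

[6] M. Gerhold, S. K. Pandey, O. Shalit, B. Solel, "Dilations of unitary tuples", arXiv:2006.01869.

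[7] U. Haagerup, "The best constants in the Khintchine inequality", *Studia Math.* **70** (1981), 231–283.

[8] J. W. Helton, I. Klep, S. McCullough, M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions", *Mem. Amer. Math. Soc.* **257** (2019); arXiv:1412.1481.

[9] R. A. Horn, C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[10] B. Passer, "Shape, scale, and minimality of matrix ranges", arXiv:1803.09212.

[11] I. Thompson, "On the universal commuting dilation constant", arXiv:2606.12506.
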